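# A Short Proof of Edge Privacy for the dK-2 Series under Fixed Partitions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A graph can be shared by publishing a noisy copy of its dK-2 series, which counts edges by the degrees of their endpoints. Sala, Zhao, Wilson, Zheng and Zhao proposed cutting this series into sub-series and scaling the noise in each to its own largest degree. Their main theorem asserts that the combined release is ε-differentially private for edges. Proserpio, Goldberg and McSherry later corrected the mechanism and its analysis.

We give a simpler proof, which does not track how counts move when an edge is inserted. After cancellation, the series of two neighboring graphs differ by at most four stars, and each star has weight at most one. The proof covers every partition fixed in advance, provided that every entry, zero or not, of a sub-series with largest degree D receives independent Laplace noise of a fixed scale at least 4D/ε. We show that the scales cannot depend on the graph, and that 4D cannot in general be lowered to 4D − 1. The latter refutes two stronger readings of the original statement. With larger noise, the argument extends to dK-series of every order.

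**Keywords:** Differential Privacy, Joint Degree Distribution, Graph Models

## 1. INTRODUCTION

Degree correlations carry enough of a network's structure to drive a synthetic graph generator [5]. They are also costly to protect. A single new edge alters two degrees, and so reclassifies every edge at either endpoint.

The Divide Randomize and Conquer algorithm (DRC) of Sala et al. [7] reduces this cost by grouping entries with similar degrees and giving less noise to the low-degree groups. The main theorem of that paper [7, Theorem 3] says that all groups together cost only ε. Since one edge can disturb many groups at once, this raises a question: *why do the losses of all the groups add up to at most ε?*

**Our approach: weigh four stars.** Give an edge the weight 1/max(i, j), where i and j are the degrees of its endpoints. The edges at any one node then weigh at most 1 in total. Changing an edge uv affects only the edges at u and v. There are two nodes and two graphs, so the affected weight is at most 4.

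The complete proof consists of Lemma 1, which makes this observation precise, and Theorem 1, which compares two Laplace densities. Neither uses an outside result.

**The statement we prove.** Sala et al. use noise of scale (4d_k + 1)/ε in a sub-series. In the proof of their Lemma 3, d_k is the largest degree D of the sub-series. We prove their theorem for this scale, and for every scale at least 4D/ε, for all graphs and all partitions. As in the corrected version [6], the scales are fixed in advance and zero entries are perturbed too.

The text of [7] admits two stronger readings. Its Lemma 2 takes d_k = D − 1, and its Theorem 2 can be read as using the exact sensitivity of each sub-series. Section 4.3 shows that the main theorem is false under both. That section and the extension in Section 5 are not needed for the main proof.

## 2. DEGREE SERIES AND DIFFERENTIAL PRIVACY

This section reviews the earlier proofs and identifies what we borrow. It then fixes the privacy model and the notation.

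### 2.1 Earlier Proofs: Background and Goals

**The original argument.** Sala et al. bound the sensitivity of each sub-series and deduce that each is private on its own. They pass to the union through an independence lemma and a mutual information argument. This last step is invalid: independent noise does not stop privacy losses from adding up, as Section 4.3 shows.

**The corrected argument.** The closest work, and the simplest earlier proof we know, is by Proserpio, Goldberg and McSherry [6, Appendix C, Claim 6]. They point out that zero entries must be perturbed, and prove that scale 4 max(i, j)/ε on entry (i, j) suffices. They reduce privacy to a bound on a weighted sum of changes, and obtain the bound by accounting for the changes one edge causes. Our Theorem 1 is equivalent to their claim, since larger scales only decrease that sum. In a different direction, Wang and Wu [8] use smooth sensitivity to obtain (ε, δ)-privacy.

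**Borrowed ideas.** We keep the reduction used in [6], which is the Laplace calculation of Dwork et al. [4]. Weighting a subgraph by the reciprocal of its largest degree appears for triangles in [6, Section 1.1]. On edges these are the Metropolis–Hastings weights, whose sum at a node is well known to be at most 1; see [1].

**Our goal.** We aim to remove the accounting of changes altogether. Our contribution is to replace it by this one fact about a single node in a single graph.

### 2.2 Differential Privacy

Graphs are simple and undirected, on a fixed set of n ≥ 2 nodes. Two graphs are *neighbors* if they differ in exactly one edge.

DEFINITION 1. *For ε > 0, a randomized mechanism M is ε-differentially private if, for all neighbors G, G′ and all measurable sets A,*

$$\Pr[M(G)\in A]\le e^{\epsilon}\Pr[M(G')\in A].$$

We write Lap(λ) for the distribution with density $e^{-|z|/\lambda}/(2\lambda)$.

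### 2.3 The dK-2 Series

A *cell* is a pair c = (i, j) of integers with 1 ≤ i ≤ j ≤ n − 1. Its *height* is h(c) = j. An edge of G lies in the cell given by the degrees of its endpoints in G.

DEFINITION 2. *The dK-2 series dK(G) is the vector, indexed by all cells, that counts the edges of G in each cell.*

Thus dK(G) is a sum with one *term* per edge, namely the standard basis vector of that edge's cell. The *star* of a node is the set of edges incident to it.

## 3. FIRST STEPS

We first bound the sensitivity of the whole series in a weighted norm. We then compare this with the earlier way of obtaining the bound.

### 3.1 Weighted Sensitivity of dK-2

For a vector a indexed by cells, define

$$\|a\|=\sum_c \frac{|a_c|}{h(c)}.$$

LEMMA 1. *If G and G′ are neighbors, then* $\|dK(G)-dK(G')\|\le 4$.

PROOF. Let uv be the edge in which they differ. An edge that avoids u and v lies in the same cell in both graphs, so its two terms cancel. Every remaining term comes from one of four stars: that of u or of v, in G or in G′. In a star with d edges, every edge has an endpoint of degree d, so its term has norm at most 1/d. Each star therefore contributes at most 1, and the triangle inequality gives the bound. □

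### 3.2 Comparison with Tracking the Changes

The earlier approach, which goes back to [7, Lemma 1], lists what an insertion does. The new edge enters one cell, while each old edge at u or v leaves one cell and enters another. Each of these events needs its own weight. In our notation, if the endpoints have degrees d ≥ d′ ≥ 1 before the insertion, such accounting gives

$$\frac1{d+1}+d\Big(\frac1d+\frac1{d+1}\Big)+d'\Big(\frac1{d'}+\frac1{d'+1}\Big).$$

One must then absorb the first term into the slack of the others, and allow for isolated endpoints.

Lemma 1 needs none of these steps. It does not ask which graph contains uv, which endpoint has the larger degree, or where any count moves. The edge uv is an ordinary member of a star, and an isolated endpoint is an empty star.

The proof does not even use that degrees change by one. If G and G′ differ arbitrarily on edges with both ends in a node set U, there are 2|U| stars, and the same argument gives the bound 2|U|.

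## 4. PRIVACY OF THE PARTITIONED SERIES

We now state the algorithm and prove the main theorem. Afterwards we examine whether its hypotheses can be weakened.

### 4.1 The DRC Algorithm

Without looking at G, partition the cells into sub-series $\beta_1,\dots,\beta_m$ and choose positive numbers $S_1,\dots,S_m$. Let $D_k$ be the largest height of a cell in $\beta_k$.

On input G, DRC adds an independent $\mathrm{Lap}(S_k/\epsilon)$ variable to each entry of dK(G) in $\beta_k$, for every k, and releases the resulting vector. In [7] the sub-series are contiguous in order of height. We do not need this restriction.

### 4.2 Theoretical Analysis

THEOREM 1. *For any partition and scales fixed in advance with $S_k\ge 4D_k$ for all k, DRC is ε-differentially private.*

PROOF. Let G and G′ be neighbors with series a and a′, and let p and p′ be their output densities. These have the same normalizing constant. For $c\in\beta_k$ we have $S_k\ge 4h(c)$. Hence, for every output z, the triangle inequality and Lemma 1 give

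$$\ln\frac{p(z)}{p'(z)}=\sum_k\sum_{c\in\beta_k}\frac{\epsilon}{S_k}\big(|z_c-a'_c|-|z_c-a_c|\big)\le\frac{\epsilon}{4}\,\|a-a'\|\le\epsilon .$$

Integrating $p\le e^{\epsilon}p'$ over a set of outputs completes the proof. □

**Implications.** The choice $S_k=4D_k+1$ gives the main theorem of [7], in the form described in Section 1. Single-cell sub-series with $S_k=4D_k$ give Claim 6 of [6].

Any computation that sees only the noisy series inherits the guarantee [3, Proposition 2.1]. This includes discarding cells above a public degree bound, isotonic regression, and generating synthetic graphs.

### 4.3 Evaluating the Hypotheses

**The scales must be fixed.** Suppose the noise scale of a cell is a deterministic function of G, where scale zero means that the count is released exactly. Suppose also that two neighbors give this cell different scales.

If one scale is zero, the cell's output is a point mass under one graph and has a density under the other. If both are positive, the two densities decay at different exponential rates, so one of their ratios is unbounded. In either case Definition 1 fails for every finite privacy parameter.

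Any two graphs are joined by a chain of neighbors, so privacy forces the scale to be the same for all graphs. In particular, one cannot perturb only the nonzero entries, which is the flaw noted in [6].

**The scales cannot be lowered in general.** Consider the *layer partition*

$$\beta_t=\{c: h(c)=t\},\qquad t=1,\dots,n-1.$$

It is contiguous in the sense of [7], and $D_t=t$.

LEMMA 2. *Let d ≥ 1 and n ≥ 2d + 2. If DRC with the layer partition is ε-differentially private, then*

$$\frac{2d}{S_d}+\frac{2d+1}{S_{d+1}}\le 1. \tag{1}$$

PROOF. Let G consist of two disjoint cliques on d + 1 nodes each, with all other nodes isolated. Obtain G′ by adding an edge between the cliques. Cell (d, d) loses 2d edges, cell (d, d + 1) gains 2d, and cell (d + 1, d + 1) gains one.

At z = dK(G), the log ratio of the output densities is therefore ε times the left side of (1). The densities are continuous, so a value above ε would violate Definition 1 on a small ball around z. □

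The *exact sensitivity* of a sub-series is the largest unweighted ℓ₁ change in it over all pairs of neighbors.

COROLLARY 1. *For n ≥ 4, DRC with the layer partition is not ε-differentially private if $S_t\le 4t-1$ for all t. This includes the choice $S_t=4(t-1)+1$, and the choice of $S_t$ as the exact sensitivity of $\beta_t$.*

PROOF. For any d allowed in Lemma 2, such as d = 1, the left side of (1) is at least

$$\frac{2d}{4d-1}+\frac{2d+1}{4d+3}=1+\frac{2}{(4d-1)(4d+3)}>1.$$

It remains to show that the exact sensitivity of $\beta_t$ is at most 4t − 1. As in Lemma 1, only four stars matter. A star with an edge in layer t has at most t edges, so the four stars together count at most 4t edges of that layer. If they count exactly 4t, all their edges lie in layer t. In that case uv is counted twice in the graph that contains it. Either way, at most 4t − 1 terms remain after cancellation. □

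With exact sensitivities, each layer alone is ε-differentially private by the Laplace calculation, yet the union is not. So the theorem cannot be deduced from the privacy of the separate sub-series.

The constant 4 is also optimal. If $S_t=Ct$ is to work for every n, then letting d grow in (1) gives C ≥ 4.

## 5. HIGHER-ORDER SERIES

Sala et al. suggest higher-order series as a route to more accurate graphs. Proserpio et al. [6] treat triangles and 4-cycles classified by degree. Because Lemma 1 never follows a count from cell to cell, its proof carries over to all connected subgraphs of a given size. Only the weight at a single node has to be recomputed.

Fix 2 ≤ K ≤ n. A cell is now an isomorphism class of connected K-node graphs with node labels in {1, …, n − 1}, and its height is its largest label. Call a set X of K nodes *connected* if the induced subgraph G[X] is connected. Such a set lies in the cell of G[X], labeled by degrees in G, and we write h(X) for the height of that cell. The dK-K series counts the connected sets in each cell. Put

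$$w_K=\frac{K^{K-2}}{(K-1)!}.$$

LEMMA 3. *For every node x of every graph,*

$$\sum_{X\ni x}h(X)^{-(K-1)}\le w_K,$$

*where X ranges over connected sets of K nodes.*

PROOF. If x is isolated, the sum is empty. Otherwise, choose uniformly one of the $K^{K-2}$ trees on {1, …, K} (Cayley's formula [2]) and root it at 1. Map 1 to x. Working away from the root, map each child to a uniformly random node adjacent to its parent's image.

Fix a connected set X containing x. There are (K − 1)! bijections from {1, …, K} to X that send 1 to x. Each carries at least one of the trees onto a spanning tree of G[X]. Given that tree, the bijection is produced with probability at least $h(X)^{-(K-1)}$.

So the image of the random map equals X with probability at least $h(X)^{-(K-1)}/w_K$. These events are disjoint for different X, and their probabilities sum to at most 1. □

THEOREM 2. *Adding independent Laplace noise of a fixed scale at least $4w_K\,h(c)^{K-1}/\epsilon$ to every cell c of the dK-K series is ε-differentially private.*

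PROOF. Use the norm $\sum_c|a_c|/h(c)^{K-1}$. If G and G′ differ in uv, the terms of sets avoiding u and v cancel. By Lemma 3, the remaining terms contribute at most $w_K$ for each of the two nodes in each of the two graphs. The two series thus differ by at most $4w_K$ in this norm. As in Theorem 1, the log ratio of the densities is at most $\epsilon/(4w_K)$ times that difference, and hence at most ε. □

The required scale is 4h(c)/ε for K = 2, as before, and 6h(c)²/ε for K = 3.

## 6. CONCLUSION

The partitioned dK-2 series is edge-private when every cell receives independent Laplace noise of a fixed scale at least 4D/ε, where D is the largest degree in its sub-series. The constant 4 counts two endpoints in two graphs, and the proof needs no other information about how the graphs differ. The same reasoning handles every order of the dK-series. Our results concern privacy only, and do not address the accuracy of graphs generated from the noisy series.
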